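# The Price of a Policy: Tight Pass Bounds for Geometric Information Flow Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Information Flow (GIF) uses a language model's Jacobian to measure how strongly input tokens influence an output token. Its estimator runs separately at each of the $S$ monitored outputs, so relative error $\varepsilon$ costs $O(S/\varepsilon)$ derivative passes. We ask how far this cost can fall when passes are shared across a transcript. The task is to estimate, for each output, the total influence of the inputs that a security lattice forbids it to depend on.

For a chain of height $h$ and $\varepsilon\le 1/3000$, we prove that the worst-case number of passes is

$$\Theta\Big(\min\Big\{\frac S\varepsilon,\ \frac{\sqrt{hS}}{\varepsilon},\ \frac h{\varepsilon^2}\Big\}\Big).$$

Thus the cost can be reduced by a factor $\Omega(\sqrt S)$ for two labels, while the original estimator is optimal once $h\ge S$. For every policy, we show that the number of passes needed to test for zero influence equals a probabilistic support rank. For lattices of height at most three, the worst-case cost at constant accuracy is $\Theta(\sqrt S)$. Finally, for every $\beta>0$ we construct policies for which zero influence can be decided in $O_\beta(\log S)$ passes, while constant-factor estimation needs $\Omega(S^{1/6-\beta})$.

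The lower bounds hold against randomized, adaptive monitors that access the model through forward and backward derivative passes. They are worst-case over models satisfying GIF's regularity assumption.

## 1. Introduction

An LLM agent reads documents from many parties and writes messages and tool calls for many others. A security policy says which of the documents may affect which of the outputs. Following Denning [2], one labels both with elements of a lattice and permits information to move only upward.

Štorek, Holzer, Zhang and Jana [1] proposed GIF to measure such flows inside the model. They show that a Fisher-weighted norm of the Jacobian bounds, to first order, the mutual information between an input perturbation and an output token. They estimate this norm with Hutch++ [3]. Their system uses a two-point lattice and invokes the estimator whenever a monitored token, called a *sink*, is generated.

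**Limitations of existing approaches.** Hutch++ is essentially optimal for a single trace [3, 4], but this does not settle the cost of a transcript. One forward-mode pass differentiates all $S$ sinks at once, so $S$ separate estimates might be wasteful. On the other hand, a probe that measures a forbidden flow into one sink also excites permitted flows into others, and these can drown the signal. Algorithms for sparse Jacobians [7, 8, 9] remove such interference by learning the permitted entries, which can cost far more than checking the policy.

**Our approach.** Every linear functional of the Jacobian revealed by $q$ passes is represented by a matrix of rank at most $q$. If the permitted flows are large and random, a functional is informative about forbidden flows only when its matrix nearly vanishes on the permitted pairs. Lower bounds therefore reduce to questions about low-rank matrices with prescribed near-zeros. We answer these questions with determinants, counting and Fourier analysis.

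**Results.** We prove four statements about monitors that use derivative passes.

- **A tight bound for chains.** For $\varepsilon\le1/3000$, every lattice of height $h$ has a labeling that requires $\Omega(\min\{S/\varepsilon,\sqrt{hS}/\varepsilon,h/\varepsilon^2\})$ passes. For chains this is attained (Theorems 3.6 and 4.1).
- **An exact formula for zero-flow testing.** For every policy, the optimal number of passes equals its *policy rank*. Neither adaptivity nor backward passes help (Theorem 3.8).
- **Polynomial cost at constant height.** At constant accuracy, the worst lattices of height at most three cost $\Theta(\sqrt S)$ passes (Theorems 3.10 and 4.2).
- **An exponential gap between testing and measuring.** For each $\beta>0$, some policies admit an $O_\beta(\log S)$-pass zero-flow test, although a factor-$\alpha$ estimate from $q$ passes requires $\alpha q^2\ge S^{1/3-\beta}$ (Theorem 3.12).

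## 2. A Motivating Example

An agent reads $S$ documents and emits $S$ sinks. For simplicity, let one number $A_{ti}$ describe the sensitivity of sink $t$ to document $i$. We want to know which sinks have a nonzero forbidden sensitivity. Let $\xi_1,\dots,\xi_S$ be independent Gaussians.

Suppose first that some documents are untrusted and may affect no sink. We perturb only those documents and see which sinks move. One pass suffices.

Next suppose there are $S$ tenants, and sink $t$ may depend only on document $t$. Probing with the vectors $(\xi_i)_i$ and $(i\xi_i)_i$ lets us compute

$$t\sum_iA_{ti}\xi_i-\sum_iA_{ti}\,i\,\xi_i=\sum_i(t-i)A_{ti}\xi_i .$$

The permitted term cancels and every forbidden term survives. Two passes suffice, however many tenants there are.

Finally suppose there are clearance levels, and sink $t$ may depend only on documents $i<t$. The same trick needs a low-rank matrix, in place of $(t-i)$, that vanishes exactly below the diagonal. Every such matrix has rank $S$. We will see that no other method avoids this obstruction, and that at high accuracy each level must be paid for about $1/\varepsilon$ times.

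## 3. Theory

We fix notation (§3.1), state the monitoring problem (§3.2), and describe what passes reveal about a Gaussian Jacobian (§3.3). The lower bounds follow in §3.4–§3.6.

### 3.1 Notation and Preliminaries

Fix a transcript with sinks $t\in[S]$ and sources $i\in[n]$. A source is a group of input tokens, with concatenated embedding $x_i$. All generated tokens are held fixed when differentiating.

Let $J_{t,i}$ be the Jacobian of the hidden state at sink $t$ with respect to $x_i$. Let $W$ be the output head, $p_t$ the next-token distribution, and $F_t=\operatorname{diag}(p_t)-p_tp_t^\top$. Following [1], put

$$A_{t,i}=F_t^{1/2}WJ_{t,i}.$$

These blocks form a matrix $A$. The *influence* of a set $T$ of sources on sink $t$ is $\mathrm{Inf}_T=\sum_{i\in T}\|A_{t,i}\|_F^2$. It is shown in [1] that, if the hidden state has a quadratic Taylor remainder, then a Gaussian perturbation of $T$ with variance $\tau$ has mutual information at most $\frac\tau2\mathrm{Inf}_T+o(\tau)$ with the sink. Influence is the score that the estimator of [1] computes.

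We write $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\|\cdot\|$ for the Euclidean or operator norm. The *height* of a finite lattice is the largest $h$ for which it contains a chain $c_0<\dots<c_h$. The two-point lattice has height one.

### 3.2 Problem Formulation

**Definition 3.1 (Forbidden flow).** A *policy* labels each source and sink with an element $\ell(\cdot)$ of a finite lattice. The pair $(t,i)$ is *permitted* if $\ell(i)\le\ell(t)$, and *forbidden* otherwise. The forbidden flow into $t$ is

$$\Phi_t=\sum_{i:\ (t,i)\text{ forbidden}}\|A_{t,i}\|_F^2 .$$

**Definition 3.2 (Monitors).** A *forward pass* returns $Az$ for a chosen $z$. A *backward pass* returns $A^\top y$ for a chosen $y$. A *monitor* knows the policy and the dimensions, and accesses $A$ only through passes. It may be randomized and adaptive, and uses exact real arithmetic. We consider three guarantees, each required for every sink and for models of all dimensions.

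- An *$\varepsilon$-estimator* satisfies $|\hat\Phi_t-\Phi_t|\le\varepsilon\Phi_t$ with probability at least $2/3$.
- A *factor-$\alpha$ estimator* satisfies $\Phi_t\le\hat\Phi_t\le\alpha\Phi_t$ with probability at least $2/3$.
- A *zero-flow test with advantage $p\in(0,1]$* may raise an alarm at $t$. Its alarm probability on any input with $\Phi_t>0$ exceeds by at least $p$ its alarm probability on any input of the same dimensions with $\Phi_t=0$.

*Remark.* One Fisher-matrix product in [1] costs two passes, so running Hutch++ at each sink is an $\varepsilon$-estimator with $O(S/\varepsilon)$ passes. Accurate scores for all of a sink's source tokens can be summed to give $\Phi_t$, so our lower bounds also apply to that task. An $\varepsilon$-estimator with $\varepsilon<1$, or a factor-$\alpha$ estimator, gives a test with advantage $1/3$: raise an alarm when $\hat\Phi_t\ne0$.

**Lemma 3.3 (Realization).** *Let $B$ be any real block matrix with $k$ rows per sink. There is a model with affine hidden states and vocabulary size $k+1$ for which $A_{t,i}=OB_{t,i}$, where $O$ is a fixed matrix with orthonormal columns.*

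*Proof.* Place all sources before all sinks. On input $x'$, let the hidden state at $t$ be $\sum_iB_{t,i}(x_i'-x_i)$. Let the columns of $O\in\mathbb R^{(k+1)\times k}$ be an orthonormal basis of $\mathbf 1^\perp$, and take $W=\sqrt{k+1}\,O$ with zero bias. At $x$ every $p_t$ is uniform. Hence $F_t=OO^\top/(k+1)$ and $F_t^{1/2}W=O$. ∎

*Remark.* Passes to $A$ and to $B$ simulate each other, and the flows agree. In lower bounds we may therefore treat $A$ as an arbitrary matrix. These models satisfy the regularity assumption of [1] with zero remainder. Their logits and logit derivatives at any other input are also products with $B$ or $B^\top$, so ablations and integrated gradients do not evade the bounds.

### 3.3 What Passes Reveal

Let $A=D\circ G$, where $D$ is a fixed nonnegative matrix and $G$ has independent standard Gaussian entries. The *view* of a $q$-pass monitor consists of its coins, queries and answers.

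Split each pass into scalar measurements $\langle R,A\rangle$. A forward pass uses the matrices $e_az^\top$ and a backward pass uses the matrices $ye_b^\top$, where $e_a,e_b$ range over standard basis vectors. Any combination of the measurements from one pass has rank at most one. Therefore

$$\text{every linear combination of the measurement matrices has rank at most }q. \tag{1}$$

Orthogonalize the measurements in order, using the semi-inner product $\langle D\circ R,D\circ R'\rangle$. Call a residual $R_j$ *null* if $D\circ R_j=0$. Otherwise call it *fresh*, and scale it so that $\|D\circ R_j\|_F=1$. The residuals and their answers carry the same information as the original measurements.

The *visibility* $v_{ti}$ of an entry is $\infty$ if some null residual is nonzero at that entry. Otherwise it is $\sum_{j\text{ fresh}}(R_j)_{ti}^2$.

**Lemma 3.4 (Gaussian views).**

*(a) Given the view, $G$ is Gaussian and its covariance is an orthogonal projection. Its mean is $D\circ R$ for some $R$ with $\operatorname{rank}R\le q$ and $\|D\circ R\|_F\le\|G\|_F$.*

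*(b) Let $\mathbb P_\eta$ be the law of the view when $\eta$ is added to entry $(t,i)$ of $A$. For every event $\mathcal E$ and every $\gamma>0$,*

$$\mathbb P_\eta(\mathcal E)\le\mathbb P_0(\mathcal E)+\mathbb P_0(\eta^2v_{ti}>\gamma^2)+\gamma/2 .$$

*Proof.* A fresh answer is the coordinate of $G$ along the unit vector $D\circ R_j$. This vector is determined by the past and is orthogonal to the earlier ones. By induction, the answer is $\mathcal N(0,1)$ given the past, and $G$ remains standard Gaussian on the complement of the measured directions. The conditional mean is the orthogonal projection of $G$ onto those directions. Together with (1), this proves (a).

For (b), note that visibility only increases, and that its next value is known before the next answer arrives. Stop the monitor just before a measurement that would make $\eta^2v_{ti}>\gamma^2$.

In the stopped run, null answers are zero under both laws. Fresh answers are conditionally $\mathcal N(0,1)$ under $\mathbb P_0$ and $\mathcal N(\eta(R_j)_{ti},1)$ under $\mathbb P_\eta$. By the chain rule, the KL divergence between the stopped runs is at most $\gamma^2/2$. By Pinsker's inequality, their total variation distance is at most $\gamma/2$. Apply this to the event that the run is stopped or finishes in $\mathcal E$. ∎

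### 3.4 The Cost of Height

For $h,S\ge1$ and $0<\varepsilon<1$, put $g=\min\{h,S\}$ and

$$\Psi(h,S,\varepsilon)=\min\Big\{\frac{\sqrt{gS}}\varepsilon,\frac g{\varepsilon^2}\Big\}=\min\Big\{\frac S\varepsilon,\frac{\sqrt{hS}}\varepsilon,\frac h{\varepsilon^2}\Big\}.$$

**Proof story.** We put an independent Gaussian block at each level of a chain and make the permitted flows much larger. The matrix $R$ describing the monitor's posterior mean is then both low-rank and nearly block triangular. Ranks add along the diagonal of a block triangular matrix, so the levels must divide the $q$ passes among themselves. Some sink is left with most of its variance unexplained.

We first need a form of rank additivity that tolerates small entries below the diagonal.

**Lemma 3.5 (Robust rank additivity).** *Let $R$ be a block matrix of rank at most $q$ with square diagonal blocks. Write $R=T+E$, where $E$ is its strictly lower block triangular part. Then the block diagonal part $R_\Delta$ has at most $2q$ singular values greater than $\theta=\sqrt{\|T\|\,\|E\|}$.*

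*Proof.* The case $q=0$ is trivial. Otherwise, suppose $2q$ singular values exceed $\theta$. Choose corresponding singular vectors, each pair supported in a single block, and order them by block. They form matrices $U,V$ with $2q$ orthonormal columns.

The matrix $U^\top TV$ is upper triangular, with the chosen singular values on its diagonal. Its determinant therefore exceeds $\theta^{2q}$. But it is within operator distance $\|E\|$ of $U^\top RV$, which has rank at most $q$. So its last $q$ singular values are at most $\|E\|$, and its first $q$ are at most $\|T\|$. Its determinant is at most $\theta^{2q}$, a contradiction. ∎

**Theorem 3.6 (Lower bound from height).** *Let $\varepsilon\le1/3000$. Every lattice of height $h\ge1$ admits a policy with $S$ sinks for which every $\varepsilon$-estimator uses $\Omega(\Psi(h,S,\varepsilon))$ passes.*

*Proof.*

*Step 1 (the instance).* Set

$$b=(400\varepsilon)^{-2},\qquad s=\min\{\lfloor S/g\rfloor,\lfloor b\rfloor\},\qquad k=\lfloor\sqrt{b/s}\rfloor,$$

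$$\kappa=sk,\qquad \nu=k\kappa,\qquad N=g\kappa .$$

Then $12\le b/4\le\nu\le b$, and

$$N\ge\tfrac g2\sqrt{bs}\ge\tfrac1{2\sqrt2}\min\{\sqrt{gSb},\,gb\}=\Omega(\Psi).$$

Fix a chain $c_0<\dots<c_g$. For each $j\in[g]$, create one source of dimension $\kappa$ labeled $c_j$, and $s$ sinks labeled $c_{j-1}$ with $k$ rows each. Give any remaining sinks the top label and zero rows, and ignore them.

The matrix $A$ is now a $g\times g$ array of $\kappa\times\kappa$ blocks. The forbidden blocks are those on or above the diagonal. Take $A=D\circ G$, where the entries of $D$ equal $\Lambda=10^6N^4$ in blocks below the diagonal, $1$ in diagonal blocks, and $g^{-1/2}$ in blocks above the diagonal.

We show that $q\le N/1000$ passes do not suffice. All expectations include the monitor's coins.

*Step 2 (the diagonal blocks stay mostly unknown).* Let $D\circ R$ be the conditional mean from Lemma 3.4(a). Since $D=1$ on the diagonal blocks, $R_\Delta=\mathbb E[G_\Delta\mid\text{view}]$. In the notation of Lemma 3.5, $\|T\|\le\sqrt g\,\|G\|_F$ and $\|E\|\le\|G\|_F/\Lambda$. Hence

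$$\theta\le g^{1/4}\Lambda^{-1/2}\|G\|_F .$$

Take a singular value decomposition $R_\Delta=\sum_{a=1}^N\sigma_au_av_a^\top$ in decreasing order, and put $y_a=u_a^\top G_\Delta v_a$. By Lemma 3.5, $\sigma_a\le\theta$ for $a>2q$. Thus

$$\begin{aligned}
2\langle G_\Delta,R_\Delta\rangle-\|R_\Delta\|_F^2&=\sum_a(2\sigma_ay_a-\sigma_a^2)\\
&\le\sum_{a\le2q}y_a^2+2\theta\sum_a|y_a|\\
&\le\sqrt{2q}\,\|G_\Delta^\top G_\Delta\|_F+2\theta\sqrt N\,\|G\|_F .
\end{aligned}$$

The last line uses $y_a^2\le v_a^\top G_\Delta^\top G_\Delta v_a$ and Cauchy–Schwarz.

The left side has expectation $\mathbb E\|R_\Delta\|_F^2$. Also $\mathbb E\|G\|_F^2=N^2$ and $\mathbb E\|G_\Delta^\top G_\Delta\|_F^2=g\kappa^2(2\kappa+1)\le3N\kappa^2$. Therefore

$$\mathbb E\|R_\Delta\|_F^2\le\kappa\sqrt{6qN}+2g^{1/4}N^{5/2}\Lambda^{-1/2}\le0.08\,N\kappa .$$

*Step 3 (one sink keeps its variance).* Each sink owns $\nu$ of the $N\kappa$ entries in the diagonal blocks. So there is a sink $t$ whose entries contribute at most $0.08\nu$ to $\mathbb E\|R_\Delta\|_F^2$. Let $C$ be the conditional covariance of these $\nu$ entries.

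We have $0\preceq C\preceq I$, and the law of total variance gives $\mathbb E(\nu-\operatorname{tr}C)\le0.08\nu$. Call a view *good* if $\operatorname{tr}C\ge\nu/2$. By Markov's inequality, the view is good with probability at least $0.84$. For a good view, at least $\nu/3$ eigenvalues of $C$ are at least $1/4$.

*Step 4 (its flow is anticoncentrated).* Given a good view, $\Phi_t$ is the squared norm of a Gaussian vector whose covariance has $C$ as a principal submatrix. By interlacing, that covariance also has at least $\nu/3$ eigenvalues that are at least $1/4$.

If $X$ is Gaussian with variance $\lambda$ and any mean, then $|\mathbb Ee^{\mathrm iuX^2}|\le(1+4\lambda^2u^2)^{-1/4}$. So the conditional characteristic function of $\Phi_t$ has modulus at most

$$(1+u^2/4)^{-\nu/12}\le(1+\nu u^2/48)^{-1},$$

where we used $\nu\ge12$. By Fourier inversion, $\Phi_t$ has a conditional density bounded by $\sqrt{12/\nu}$.

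*Step 5 (conclusion).* Since $\mathbb E\Phi_t\le2\nu$, we have $\Phi_t\le20\nu$ with probability at least $0.9$. In that case success requires $|\hat\Phi_t-\Phi_t|\le20\varepsilon\nu$, and $\hat\Phi_t$ is determined by the view. As $\varepsilon\sqrt\nu\le1/400$, the success probability at $t$ is at most

$$0.16+0.1+40\varepsilon\sqrt{12\nu}<0.61<2/3.\qquad∎$$

*Remark.* For $h\ge S$ the bound is $\Omega(S/\varepsilon)$. Running Hutch++ separately at every sink is then optimal up to a constant. The entry variances in the hard instance differ only by factors polynomial in $S/\varepsilon$.

### 3.5 Zero Flow: The Exact Cost

**Definition 3.7 (Policy rank).** For $p\in(0,1]$, the *policy rank* $r_p$ is the least $r$ for which there is a random real $S\times n$ matrix $R$ with these properties:

- $\operatorname{rank}R\le r$ always;
- $R_{ti}=0$ always, for every permitted pair;
- $\mathbb P(R_{ti}\ne0)\ge p$ for every forbidden pair.

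For $p=1$ this is the support rank, or nondeterministic rank, of the forbidden relation [14, 15].

Such a matrix can be turned into probes. Factor $R=UV^\top$ with $r$ columns, and draw a standard Gaussian vector $\xi_i$ for each source. Let $z^{(j)}$ have $i$-th block $V_{ij}\xi_i$. Then $r$ forward passes give, for all sinks at once,

$$Z_t:=\sum_{j=1}^rU_{tj}\,(Az^{(j)})_t=\sum_iR_{ti}A_{t,i}\xi_i . \tag{2}$$

**Theorem 3.8 (Exact cost of zero-flow testing).** *For every policy, the least number of passes in a zero-flow test with advantage $p$ is $r_p$. It is attained by nonadaptive forward passes, with no false alarms.*

*Proof.* For the upper bound, raise an alarm at $t$ when $Z_t\ne0$. If $\Phi_t=0$, every term in (2) vanishes. Otherwise $A_{t,i}\ne0$ for some forbidden $i$. With probability at least $p$ we have $R_{ti}\ne0$, and then $Z_t\neq0$ almost surely.

For the lower bound, use scalar blocks and let $D$ be the indicator of the permitted pairs. Then $D\circ G$ has no forbidden flow. Adding $\eta>0$ at a forbidden pair $(t,i)$ makes $\Phi_t>0$. For a $q$-pass test, Lemma 3.4(b) therefore gives

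$$p\le\mathbb P_0(\eta^2v_{ti}>\gamma^2)+\gamma/2 .$$

Letting $\eta\to0$ and then $\gamma\to0$ yields $\mathbb P_0(v_{ti}=\infty)\ge p$.

Now run the test on $D\circ G$, and let $R$ be a combination of its null residuals with independent Gaussian coefficients. This matrix vanishes on permitted pairs and has rank at most $q$ by (1). It is almost surely nonzero wherever $v_{ti}=\infty$. Hence $r_p\le q$. ∎

**Corollary 3.9 (Distributive lattices).** *For a distributive lattice of height $h\le S$, the worst-case cost of a zero-flow test with advantage $p$ is exactly $\lceil ph\rceil$.*

*Proof.* By Birkhoff's representation theorem, the lattice embeds in the subsets of $[h]$. Choose $K\subseteq[h]$ uniformly among sets of size $\lceil ph\rceil$. The matrix $R_{ti}=|K\cap(\ell(i)\setminus\ell(t))|$ has rank at most $|K|$ and satisfies Definition 3.7.

Conversely, take a chain $c_0<\dots<c_h$, and label source $j$ by $c_j$ and sink $j$ by $c_{j-1}$. Any admissible $R$ is triangular on these pairs. Its rank is at least the number of its nonzero diagonal entries, which has expectation at least $ph$. ∎

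The usual lattices of clearance levels and compartments are distributive. Without distributivity, height no longer bounds the cost.

**Theorem 3.10 (Height three).** *For every $S\ge7$ there is a policy with $S$ sinks, in a lattice of height at most three, with $r_{1/3}=\Omega(\sqrt S)$. For this policy, every factor-$\alpha$ estimator and every $\varepsilon$-estimator with $\varepsilon<1$ uses $\Omega(\sqrt S)$ passes.*

*Proof.* We use a theorem of Rónyai, Babai and Ganapathy [16]: $m$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{md+v}{v}$ zero patterns.

Let $\rho$ be the largest prime with $N=\rho^2+\rho+1\le S$. By Bertrand's postulate, $\rho=\Omega(\sqrt S)$. The projective plane of order $\rho$ has $N$ points, $N$ lines, and $m=(\rho+1)N\ge21$ incident pairs.

Let $H$ be a uniformly random subset of the incident pairs. Put a point below a line when their pair lies in $H$, and add a bottom and a top. Two points lie on only one line, so this is a lattice of height at most three. Give each point one source and each line one sink. Label any remaining sinks with the top.

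Let $r=\lfloor(\rho+1)/200\rfloor$. The entries of an $N\times N$ matrix of rank at most $r$ are quadratic polynomials in $v=2Nr\le m/100$ variables. On the incident pairs, such matrices therefore have at most

$$\binom{2m+v}v\le(201e)^{m/100}\le2^{m/10}$$

different supports. The probability that one of these supports has size at least $m/6$ and avoids $H$ is at most $2^{m/10-m/6}<1/2$. Also $|H|\le m/2$ with probability at least $1/2$. So we can fix an $H$ with $|H|\le m/2$ that meets every such support.

At least $m/2$ incident pairs are now forbidden. If $r_{1/3}\le r$, some matrix of rank at most $r$ vanishes on $H$ and is nonzero on at least a third of them. This contradicts the choice of $H$. The claim about estimators follows from Theorem 3.8. ∎

### 3.6 Measuring Can Be Exponentially Harder Than Testing

One might hope that a policy which is cheap to test is also cheap to measure. We show that this fails.

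**Proof story.** We permit a flow when an integer-valued matrix of low rank takes one particular value. This makes the zero-flow test cheap. We choose the matrix so that the pairs at that value are spectrally almost indistinguishable from the pairs at the two neighboring values. An estimator would yield a low-rank matrix that is tiny on the first set and noticeable on the second, which is impossible.

**Lemma 3.11 (Neighboring level sets).** *For each $\beta\in(0,1/3)$ there is an integer $K$ such that the following holds for all large $L$, with $N=K^L$. There is an integer-valued function $\varphi(z)=\sum_{j=1}^Lw_j(z_j)$ on $\mathbb Z_K^L$ such that*

$$a=\mathbf 1[\varphi=0]\qquad\text{and}\qquad b=\tfrac12\mathbf 1[|\varphi|=1]$$

*satisfy $\bar a:=\mathbb E_za>0$, and $|\mathbb E_z(a-b)\chi|\le\bar a\,N^{-1/3+\beta}$ for every character $\chi$ of $\mathbb Z_K^L$.*

*Proof.* Put $\rho=4\sqrt{\ln(2K)/K}$, and choose $K\ge2$ so that $\rho^{2/3}\le K^{-1/3+\beta/2}$. Let $M=\lceil\rho^{-L/3}\rceil$. Draw all values $w_j(z)$ independently and uniformly from $[M]$. We will take $\varphi=\sum_jw_j-c$ for an integer $c$, which can be absorbed into $w_1$.

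Write $\mathrm e(u)=e^{2\pi\mathrm iu}$. Then

$$a-b=\int_{-1/2}^{1/2}(1-\cos2\pi u)\,\mathrm e(u\varphi)\,du .$$

Whatever $c$ is, every Fourier coefficient of $a-b$ is thus bounded in modulus by

$$\delta=\int_{-1/2}^{1/2}(1-\cos2\pi u)\prod_jm_j(u)\,du,\qquad m_j(u)=\max_\psi\Big|\frac1K\sum_{z\in\mathbb Z_K}\mathrm e(uw_j(z))\psi(z)\Big|,$$

where $\psi$ ranges over the characters of $\mathbb Z_K$.

Suppose $\sqrt K/M\le|u|\le1/2$. Summing a geometric series gives $|\mathbb E\,\mathrm e(uw_j(z))|\le1/(2M|u|)\le1/(2\sqrt K)$. Apply Hoeffding's lemma and the sub-Gaussian maximal inequality to the real and imaginary parts of the $K$ averages. This gives

$$\mathbb Em_j(u)\le\frac1{2\sqrt K}+2\sqrt{\frac{2\ln(2K)}K}\le\rho .$$

For smaller $|u|$, use $m_j\le1$ and $1-\cos2\pi u\le2\pi^2u^2$. The $m_j(u)$ are independent across $j$, so

$$\mathbb E\delta\le14K^{3/2}M^{-3}+2\rho^L\le16K^{3/2}\rho^L .$$

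Fix weights for which $\delta$ obeys this bound. Let $c$ be the most frequent value of $\sum_jw_j$, so that $\bar a\ge1/(LM)$. Then $\delta/\bar a\le32K^{3/2}L\rho^{2L/3}$, which is at most $N^{-1/3+\beta}$ for large $L$. ∎

**Theorem 3.12 (Exponential gap).** *For every $\beta>0$ and infinitely many $S$, there is a policy with $S$ sources and $S$ sinks such that:*

1. *a zero-flow test with advantage $1$ uses $O_\beta(\log S)$ forward passes;*
2. *every factor-$\alpha$ estimator with $q$ passes satisfies $\alpha q^2\ge S^{1/3-\beta}$.*

*Proof.* We may assume $\beta<1/3$. Apply Lemma 3.11 with $\beta/2$. Put $S=N$ and $\lambda=N^{-1/3+\beta/2}$, and take $N$ large.

*Step 1 (the policy).* Index both sources and sinks by $\mathbb Z_K^L$. Permit $(t,i)$ exactly when $\varphi(t-i)=0$. Each matrix $(w_j(t_j-i_j))_{t,i}$ has rank at most $K$. So $\varphi(t-i)=\langle f_t,f'_i\rangle$ for some vectors in $\mathbb R^{KL}$.

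This is a policy in the finite lattice of subspaces spanned by subsets of the $f'_i$. Label source $i$ by the span of $f'_i$, and label sink $t$ by the span of those $f_i'$ orthogonal to $f_t$. The matrix $\varphi(t-i)$ shows that $r_1\le KL$, which proves the first claim.

*Step 2 (every forbidden entry is visible).* Use scalar blocks. Let $D=1$ on forbidden pairs and $D=(\lambda\bar a)^{-1/2}\ge1$ on permitted pairs. Fix a forbidden pair $(t,i)$, put $\eta^2=8\alpha N$, and let $\mathcal E$ be the event $\hat\Phi_t>2\alpha N$.

On input $D\circ G$, the flow $\Phi_t$ is chi-squared with at most $N$ degrees of freedom. It exceeds $2N$ with probability at most $2/N$, so $\mathbb P_0(\mathcal E)\le1/3+2/N$.

After $\eta$ is added at $(t,i)$, we have $\Phi_t>2\alpha N$ unless $|G_{ti}|\ge\eta/2$. So $\mathbb P_\eta(\mathcal E)\ge2/3-1/N$. Lemma 3.4(b) with $\gamma=1/6$ gives

$$\mathbb P_0(\eta^2v_{ti}>1/36)\ge1/4-3/N\ge1/5 .$$

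Run the estimator on $D\circ G$. Let $R$ be a combination of its fresh residuals with independent standard Gaussian coefficients. There are at most $qN$ fresh residuals, so

$$\operatorname{rank}R\le q,\qquad\mathbb E\|D\circ R\|_F^2\le qN .$$

Since $D>0$, all visibilities are finite, and $R_{ti}\sim\mathcal N(0,v_{ti})$ given the view. A standard Gaussian exceeds $1/2$ in modulus with probability more than $1/2$. Hence

$$\mathbb P\Big(R_{ti}^2\ge\frac1{1152\,\alpha N}\Big)\ge\frac1{10}\qquad\text{for every forbidden }(t,i). \tag{3}$$

In particular $q\ge1$.

*Step 3 (low rank cannot separate the level sets).* View $a$ and $b$ as matrices with entries $a(t-i)$ and $b(t-i)$. The characters diagonalize these matrices, so $\|b-a\|\le\lambda\bar aN$. The trivial character gives $\sum_{t,i}b_{ti}\ge\bar aN^2/2$. Let $\mu$ be the distribution on pairs proportional to $b$. It is supported on forbidden pairs and has uniform marginals.

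With probability at least $0.99$, we have $\|D\circ R\|_F^2\le100qN$. Fix such an $R$. Its nuclear norm is at most $\sqrt q\,\|R\|_F\le\zeta:=10q\sqrt N$. The singular value decomposition gives vectors with

$$R_{ti}=\langle u_t,u'_i\rangle,\qquad\sum_t\|u_t\|^2=\sum_i\|u'_i\|^2\le\zeta .$$

Replace by zero every vector of squared norm above $100\zeta/N$, and call the resulting matrix $R'$. This zeroes at most $N/100$ rows and $N/100$ columns. So $R'=R$ outside a set of $\mu$-measure at most $0.02$.

For the modified vectors, $(R'_{ti})^2=\langle u_t\otimes u_t,\,u_i'\otimes u_i'\rangle$. Hence

$$\sum_{t,i}(b-a)_{ti}(R'_{ti})^2\le\|b-a\|\Big(\sum_t\|u_t\|^4\Big)^{1/2}\Big(\sum_i\|u'_i\|^4\Big)^{1/2}\le10^4\lambda\bar aq^2N .$$

The value of $D$ on permitted pairs gives $\sum_{t,i}a_{ti}(R'_{ti})^2\le100\lambda\bar aqN$. Adding the two bounds and normalizing,

$$\mathbb E_\mu(R'_{ti})^2\le20200\,\lambda q^2/N .$$

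*Step 4 (conclusion).* Average (3) over $\mu$ and apply Markov's inequality to $R'$. This yields

$$0.1\le0.01+0.02+1152\cdot20200\,\alpha\lambda q^2 .$$

So $\alpha q^2=\Omega(N^{1/3-\beta/2})$, which exceeds $N^{1/3-\beta}$ for large $N$. ∎

## 4. Implementation

This section gives estimators that match Theorems 3.6 and 3.10. They return the aggregate flows $\Phi_t$. They do not produce the token rankings that [1] passes to its declassifier.

### 4.1 Efficient Flow Approximation for Chains

**The bottleneck.** Hutch++ spends passes on finding the dominant directions, measuring those directions exactly, and sampling the remainder. Run separately, it pays for all three at every sink.

**Our insight.** Sinks with the same label can share the first and third costs. Only the exact measurement belongs to one sink. So each sink should measure fewer directions exactly and use more shared samples.

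**Our approach.** In a chain, the sinks have at most $g=\min\{h,S\}$ distinct nonempty sets of forbidden sources. Put

$$k=\big\lfloor\sqrt{g/S}\,/\varepsilon\big\rfloor,\qquad m=\big\lceil18/((k+1)\varepsilon^2)\big\rceil .$$

For each of these sets, make forward passes with $k+m$ independent standard Gaussian vectors $z_j$ supported on that set.

Fix a sink $t$, and let $B$ be the concatenation of its forbidden blocks. The forward passes supply all the vectors $Bz_j$. Let the columns of $Q$ be an orthonormal basis for the span of $Bz_1,\dots,Bz_k$. Obtain $B^\top Q$ with at most $k$ backward passes, and return

$$\hat\Phi_t=\|B^\top Q\|_F^2+\frac1m\sum_{j=k+1}^{k+m}\|(I-QQ^\top)Bz_j\|^2 .$$

A sink with no forbidden source returns zero.

**Theorem 4.1 (Upper bound for chains).** *For every policy in a chain of height $h$ and every $\varepsilon\in(0,1)$, this is an $\varepsilon$-estimator with at most $21\,\Psi(h,S,\varepsilon)$ passes.*

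*Proof.* The case $B=0$ is trivial. Let $P_j$ project onto the span of $Bz_1,\dots,Bz_j$, and put $M_j=B^\top(I-P_j)B$. Then $\operatorname{tr}M_0=\Phi_t$ and $0\preceq M_{j+1}\preceq M_j$. Given $Q$, the estimate is unbiased and has variance $2\|M_k\|_F^2/m$.

Write $M=M_j$ and $z=z_{j+1}$. If $M\ne0$, adding the vector $Bz$ lowers the trace by $z^\top M^2z/z^\top Mz$. By Cauchy–Schwarz and the Gaussian fourth-moment formula,

$$\mathbb E_z\frac{z^\top M^2z}{z^\top Mz}\ge\frac{(\mathbb E\,z^\top M^2z)^2}{\mathbb E[(z^\top M^2z)(z^\top Mz)]}=\frac{(\operatorname{tr}M^2)^2}{\operatorname{tr}M^2\operatorname{tr}M+2\operatorname{tr}M^3}\ge\frac{\|M\|_F^2}{3\Phi_t}.$$

The total decrease over $j=0,\dots,k$ is at most $\Phi_t$, and $\|M_j\|_F$ is nonincreasing. Hence $\mathbb E\|M_k\|_F^2\le3\Phi_t^2/(k+1)$. The variance of $\hat\Phi_t$ is therefore at most $\varepsilon^2\Phi_t^2/3$, and Chebyshev's inequality gives the guarantee.

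The number of passes is at most

$$g(k+m)+Sk\le2Sk+g+\frac{18g}{(k+1)\varepsilon^2}.$$

We have $Sk\le\sqrt{gS}/\varepsilon$ and $Sk\le Sk^2\le g/\varepsilon^2$, so $Sk\le\Psi$. Also $g\le\Psi$. Finally $k+1\ge\max\{1,\sqrt{g/S}/\varepsilon\}$, so the last term is at most $18\Psi$. ∎

> **The cost of a chain.** For $\varepsilon\le1/3000$, the worst-case cost of a chain of height $h$ is $\Theta(\Psi(h,S,\varepsilon))$ passes. For two labels this is $\Theta(\min\{\sqrt S/\varepsilon,\,1/\varepsilon^2\})$. For $h\ge S$ it is $\Theta(S/\varepsilon)$.

### 4.2 Lattices of Height Three

**Theorem 4.2 (Upper bound for height three).** *For $\varepsilon\in(0,1)$, every policy in a lattice of height at most three has an $\varepsilon$-estimator with $O(\sqrt S/\varepsilon^2)$ nonadaptive forward passes.*

*Proof.* Discard sources labeled $\bot$ and sinks labeled $\top$, since they occur in no forbidden pair. Let $Y$ be the set of remaining sink labels, so $|Y|\le S$. For a source label $x$, put $Y_x=\{y\in Y:x\le y\}$.

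If $x\ne x'$, then $|Y_x\cap Y_{x'}|\le1$. Indeed, two common elements $y\ne y'$ would give, after renaming,

$$\bot<x<x\vee x'\le y\wedge y'<y<\top,$$

which requires height at least four.

Call $x$ *heavy* if $|Y_x|>2\sqrt S$. There are fewer than $u=\lceil\sqrt S\rceil$ heavy labels, because $u$ of them would cover more than $2u\sqrt S-\binom u2>S$ elements of $Y$.

Color the elements of $Y$ independently and uniformly with $C=\lceil4\sqrt S\rceil$ colors. Define column $i$ of a matrix $R$ according to $x=\ell(i)$. If $x$ is heavy, let $R_{ti}$ be the indicator that $(t,i)$ is forbidden. Otherwise let

$$R_{ti}=c_x^{-1/2}\,\mathbf 1\big[\text{no element of }Y_x\text{ has the color of }\ell(t)\big],\qquad c_x=(1-1/C)^{|Y_x|}\ge\tfrac12 .$$

The columns of the second kind depend on $t$ only through its color, so $\operatorname{rank}R\le u+C$. The matrix vanishes on permitted pairs. On forbidden pairs, $\mathbb ER_{ti}^2=1$ and $R_{ti}^2\le2$.

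Given $R$, the vector $Z_t$ in (2) is centered Gaussian with mean squared norm at most $2\Phi_t$. Thus $\mathbb E\|Z_t\|^2=\Phi_t$ and $\mathbb E\|Z_t\|^4\le3(2\Phi_t)^2$. Average $\lceil36/\varepsilon^2\rceil$ independent copies of $\|Z_t\|^2$ and apply Chebyshev's inequality. ∎

## 5. Related Work

**Information flow in LLMs.** The influence score, its local soundness, and its estimation by Hutch++ are due to [1]. Xu et al. [19] show that the score can be arbitrarily small at a saturated output even when a finite input change matters. That concerns the meaning of the score, whereas our results concern its cost. Liaw et al. [20] prove tight query bounds for leave-one-out attribution of a single scalar output under a stability assumption.

**Trace and norm estimation.** The case $S=1$ of our problem is a form of trace estimation, where the $1/\varepsilon$ rate is known [3, 4]. Sobczyk and Luisier [5] combine deflation with sketching to estimate many row norms. Our chain estimator uses the deflate-and-sample design of Hutch++, and its trace-decrement argument follows the analysis of randomly pivoted Cholesky [6]. The new content of Theorems 3.6 and 4.1 is the joint dependence on $S$, $h$ and $\varepsilon$, and in particular the proof that adaptive two-sided passes cannot be shared across levels.

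**Structured matrices.** Sparse Jacobian recovery goes back to Curtis, Powell and Reid [7]. Amsel et al. [8] give tight bounds for approximation by a fixed pattern with a bounded number of entries per row, and Musco and Ramesh [9] study the dependence on the individual pattern. These works learn the entries inside the pattern. We measure the mass outside it, which can be cheap even when both parts are dense. Sun et al. [10] study tests for particular matrix properties, including diagonality. Theorem 3.8 treats every zero pattern.

**Lower-bound techniques.** Conditioning a Gaussian or Wishart matrix on adaptive queries is a standard method [11, 12, 13], and Lemma 3.4 is a version of it with unequal variances. Finishing with anticoncentration also appears in [8]. Counting zero patterns to bound rank comes from [16].

**Support rank and discrepancy.** Support rank was studied by de Wolf [14] and recently by Göös et al. [15]. Comparing neighboring level sets of a large-weight linear form is an idea from threshold-circuit lower bounds [17] and from separations between sign-rank and discrepancy [18]. Lemma 3.11 is a variant of those constructions. Theorem 3.12 adds the reduction that turns it into a lower bound for adaptive derivative queries.

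## 6. Conclusion

The cost of tracking geometric information flow depends on the policy. With two labels, sharing passes saves a factor of order at least $\sqrt S$. With a long chain and small $\varepsilon$, sharing saves only a constant factor in the worst case. Policy rank gives the exact cost of testing for zero influence, but it can be exponentially smaller than the cost of measuring influence.

Our bounds concern relative-error guarantees and zero-flow tests obtained through derivative passes. They leave room for methods that inspect the weights or exploit the structure of trained models. The cost of $\varepsilon$-estimation for general distributive lattices remains open.

## References

[1] A. Štorek, N. Holzer, Z. Zhang, S. Jana. GIF: Locally sound geometric information flow control for LLMs. arXiv:2606.23277, 2026.

[2] D. E. Denning. A lattice model of secure information flow. *Commun. ACM*, 1976.

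[3] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. *SOSA*, 2021.

[4] D. P. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. *NeurIPS*, 2022.

[5] A. Sobczyk, M. Luisier. Approximate Euclidean lengths and distances beyond Johnson–Lindenstrauss. *NeurIPS*, 2022.

[6] Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.

[7] A. R. Curtis, M. J. D. Powell, J. K. Reid. On the estimation of sparse Jacobian matrices. *J. Inst. Math. Appl.*, 1974.

[8] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco. Fixed-sparsity matrix approximation from matrix-vector products. arXiv:2402.09379, 2024.

[9] C. Musco, I. Ramesh. Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179, 2026.

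[10] X. Sun, D. P. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.

[11] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[12] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[13] S. Jiang, H. Pham, D. P. Woodruff, Q. Zhang. Optimal sketching for trace estimation. *NeurIPS*, 2021.

[14] R. de Wolf. Nondeterministic quantum query and communication complexities. *SIAM J. Comput.*, 2003.

[15] M. Göös, N. Harms, V. Imbach, D. Sokolov. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022, 2025.

[16] L. Rónyai, L. Babai, M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 2001.

[17] M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. *Comput. Complexity*, 1992.

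[18] H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.

[19] Z. Xu, Y. Li, R. Feng, H. Shen. Sightline: Calibrated data-flow summaries for LLM-integrated applications. arXiv:2611.26221, 2026.

[20] C. Liaw, A. Mehta, G. Velegkas, F. Zhou. Sketching language models for context attribution. arXiv:2611.17313, 2026.
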